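# Safe Online Convex Optimization with Unknown Heavy Tails: One Tail Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe online convex optimization (SOCO) when the unknown linear constraints are measured with heavy-tailed noise whose law may depend on the action. Existing algorithms attain $\tilde O(T^{c_\epsilon})$ regret, where $c_\epsilon=(1+\epsilon)/(1+2\epsilon)$, but they must be given the moment order $1+\epsilon$ and a moment bound. Whether this information can be removed was left open. We show that safe no-regret learning requires prior control of one tail of the noise, and that either tail is enough. In particular, nonnegative measurements suffice, although they place no limit on the rare large values that make an action unsafe. The idea is to certify an action by measuring its mirror image through the safe baseline. Our first algorithm attains $\tilde O(T^{c_\epsilon})$ regret for all $\epsilon\in(0,1]$ simultaneously, and our second makes the leading term dimension-free up to logarithms. When the upper tail is the unknown one, we prove matching lower bounds, both over moment classes and for each individual noise law that is bounded below.

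## Introduction

In online convex optimization (OCO), a player repeatedly picks an action $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays a convex loss $c_t(x_t)$. Its performance over $T$ rounds is measured by the regret

$$R(T)=\sum_{t=1}^T c_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T c_t(x). \tag{1}$$

When $\mathcal X$ is known, online gradient descent (OGD) has $O(\sqrt T)$ regret (Zinkevich 2003).

Limits on power, latency or financial exposure often involve coefficients that must be learned from measurements. Chaudhary and Kalathil (2022) modeled this as SOCO, in which $\mathcal X$ is cut out by unknown linear constraints that must hold in every round. Yang et al. (2025) allowed the measurement noise to have only a $(1+\epsilon)$-th moment, bounded by $c$, and obtained $\tilde O(T^{c_\epsilon})$ regret. Their safety margins are computed from $\epsilon$ and a moment bound, so a wrong guess voids the safety guarantee. They asked whether the algorithms can be made adaptive, pointing to bandit methods that replace these parameters by a one-sided condition (Huang, Dai, and Huang 2022; Genalti et al. 2024).

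There is a natural reason to expect a negative answer. Safety requires an *upper* confidence bound on a mean. No sample provides a nontrivial one when the upper tail is unrestricted, because a spike too rare to have been seen can raise the mean arbitrarily (Bahadur and Savage 1956). For nonnegative measurements, only *lower* confidence bounds are available.

Our starting point is that lower bounds are enough. SOCO provides a baseline $x^s$ whose constraint value $b^s$ is known, and linearity gives

$$\theta^\top(x^s+u)=2b^s-\theta^\top(x^s-u). \tag{2}$$

A lower bound at $x^s-u$ is therefore an upper bound at $x^s+u$. This yields valid two-sided intervals whose width the player can observe, so it also knows when to stop exploring. We prove the following.

- **What must be known.** If neither tail is controlled, every safe algorithm has linear regret. Control of either tail permits sublinear regret (Theorems 1 and 2).
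- **Adaptation.** For nonnegative measurements, among other cases, regret $\tilde O(T^{c_\epsilon})+\tilde O(\mathrm{poly}(d)\,T^{1/(1+\epsilon)})$ is attainable without knowing $\epsilon$ or $c$. The leading term depends on $d$ only logarithmically (Theorem 3).
- **Optimality.** With an unknown upper tail, this leading term is tight up to logarithms in all its parameters, even for one fixed linear loss (Theorem 4).

## Related Work

We review work on safety constraints and then on unknown tails.

### Optimization with Safety Constraints

Unknown linear safety constraints were studied for linear bandits by Amani, Alizadeh, and Thrampoulidis (2019). For SOCO with a known sub-Gaussian parameter, Chaudhary and Kalathil (2022) obtained $\tilde O(T^{2/3})$ regret. Hutchinson, Chen, and Alizadeh (2025) improved this to $\tilde O(d\sqrt T)$. The closest work to ours is Yang et al. (2025). All of these methods take a bound on the noise as input. Aggarwal (2026) allows time-varying constraints with finite-variance noise, but controls cumulative violation and also uses a variance bound.

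### Learning with Heavy-tailed Noises

Heavy-tailed bandits with known parameters were analyzed by Bubeck, Cesa-Bianchi, and Lugosi (2013). Huang, Dai, and Huang (2022) and Genalti et al. (2024) adapt to unknown parameters under sign conditions on truncated means. Without such conditions, Genalti and Metelli (2026) find the exponent $c_\epsilon$ for bandits with unknown $c$, and show that no policy attains it for all $\epsilon$ at once. These problems have no safety requirement.

Lower confidence bounds for nonnegative means are classical; see Zhu and Duchi (2026). We use the betting construction of Waudby-Smith and Ramdas (2024). Turning a lower bound into an upper bound through a known identity is called mirroring in off-policy evaluation, where importance weights have mean one (Karampatziakis, Mineiro, and Ramdas 2021; Waudby-Smith et al. 2022). There the same data give both bounds. Here the mirrored data must be collected by playing poor actions, and this cost determines the regret.

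## Preliminaries

### Notations

We write $x(i)$ for the $i$-th entry of a vector, $\theta_i$ for the $i$-th column of a matrix, and $e_j$ for the standard basis vectors. The centered Euclidean ball of radius $r$ is $\mathbb B(r)$, and $\Pi$ denotes Euclidean projection. Let $[u]_+=\max\{u,0\}$ and $\mathrm{clip}_M(u)=\max\{-M,\min\{u,M\}\}$. The letter $C$ denotes absolute constants.

### Problem Setting

Actions lie in a known closed convex set $\mathcal K$, and the safe set is

$$\mathcal X=\{x\in\mathcal K:\theta_i^\top x\le 1\text{ for all }i\in[m]\},$$

where $\theta\in\mathbb R^{d\times m}$ is unknown. After playing $x_t$, the player observes $c_t$ and $y_t=\theta^\top x_t+\omega_t$.

**Assumption 1.** *Each $c_t$ is convex, with subgradients of norm at most $G$ on $\mathcal K$. Without loss of generality, $c_t(0)=0$.*

**Assumption 2.** *$\mathbb B(1)\subseteq\mathcal K\subseteq\mathbb B(L)$, and $\|\theta_i\|\le1$ for all $i$.*

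Thus $\mathbb B(1)$ is safe. This is a normalized form of the model of Yang et al. (2025), which has constraints $\theta^\top x\le b$, a bound $\|\theta_i\|\le L_\theta$, and a known baseline with gap $\Delta^s=\min_i(b(i)-b^s(i))$. To convert, replace $x$ by $(x-x^s)L_\theta/\Delta^s$ and $y(i)$ by $(y(i)-b^s(i))/(b(i)-b^s(i))$. Then take $\mathcal K$ to be a ball containing the safe set, and extend the losses to it.

Let $F_{t-1}$ contain everything that happens before $y_t$ is drawn, including $x_t$ and the player's random choices. We always assume $\mathrm E[\omega_t\mid F_{t-1}]=0$. The noise law may depend on the action and the history. An algorithm is *$\delta$-safe* for a class of noises if, on every instance with noise in the class, all its actions lie in $\mathcal X$ with probability at least $1-\delta$.

**Assumption 3.** *The player knows signs $s_i\in\{\pm1\}$ and a nonincreasing function $\rho\ge0$, tending to zero, such that for all $t$, $i$ and $M>0$,*

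$$s_i\,\mathrm E[\mathrm{clip}_M(\omega_t(i))\mid F_{t-1}]\le\rho(M).$$

For zero-mean $\omega$,

$$\mathrm E\,\mathrm{clip}_M(\omega)=\mathrm E[-\omega-M]_+-\mathrm E[\omega-M]_+=-\int_M^\infty \mathrm E[\omega\mathbf 1_{|\omega|>r}]\frac{M}{r^2}\,dr. \tag{3}$$

So Assumption 3 holds with $s_i=1$ in each of the following cases. None of them restricts how slowly the upper tail decays.

1. The noise is at least $-\sigma$, as happens when the raw measurements are nonnegative. Take $\rho(M)=[\sigma-M]_+$.
2. The negative part of the noise has second moment at most $\sigma^2$. Take $\rho(M)=\min\{\sigma,\sigma^2/M\}$.
3. The noise is *truncated non-negative*, meaning $\mathrm E[\omega\mathbf 1_{|\omega|>r}]\ge0$ for all $r$. Take $\rho\equiv0$. This is the condition of Huang, Dai, and Huang (2022), applied to the noise.

The reflected conditions give $s_i=-1$.

The analysis also uses a nonincreasing function $\psi$, **unknown to the player** and possibly infinite, such that

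$$\mathrm E[\min\{\omega_t(i)^2/M,\ |\omega_t(i)|\}\mid F_{t-1}]\le\psi(M)\quad\text{for all }t,i,M. \tag{4}$$

Put $\Psi=\max\{\psi,\rho\}$. We call the noise *uniformly integrable* if $\psi$ can be chosen to tend to zero. Our rates are expressed through

$$N(\Psi,H,\ell)=\inf\left\{n>0:\ \Psi\Big(\frac{n^2}{\ell H}\Big)\le \frac nH\right\}. \tag{5}$$

Some statements use the following moment condition.

**Assumption 4.** *For some unknown $\epsilon\in(0,1]$ and $c>0$, we have $\mathrm E[|\omega_t(i)|^{1+\epsilon}\mid F_{t-1}]\le c$ and $\rho(M)\le cM^{-\epsilon}$.*

The condition on $\rho$ is vacuous in case 3, and holds in cases 1 and 2 once $c\ge\sigma^{1+\epsilon}$. Under Assumption 4 we may take $\Psi(M)=cM^{-\epsilon}$, and then $N(\Psi,LT,\ell)$ equals

$$N_\epsilon(\ell)=(c\,\ell^\epsilon)^{\frac1{1+2\epsilon}}(LT)^{c_\epsilon}. \tag{6}$$

Our algorithms use $\ell=\log(8dmT^2/\delta)$.

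### SO-PGD

The SO-PGD algorithm of Chaudhary and Kalathil (2022) explores near the baseline and then runs OGD on a conservative set. Given an estimate with $\|\bar\theta_i-\theta_i\|\le\beta$ for all $i$, we use the set

$$\hat{\mathcal X}=\{x\in\mathcal K:\bar\theta_i^\top x+\beta\|x\|\le1\text{ for all }i\}. \tag{7}$$

Let $x^*$ attain the minimum in (1), and put $x^\circ=x^*/(1+2\beta L)$. Since $\theta_i^\top x\le\bar\theta_i^\top x+\beta\|x\|\le\theta_i^\top x+2\beta L$ on $\mathcal K$,

$$\hat{\mathcal X}\subseteq\mathcal X,\qquad x^\circ\in\hat{\mathcal X},\qquad c_t(x^\circ)-c_t(x^*)\le2G\beta L^2. \tag{8}$$

## Main Results

We first show that some prior information is necessary. We then give two algorithms and the matching lower bounds.

### Revisiting the Need for Prior Information

Both negative results use the following *test problem*, in any dimension. Let $L\ge2$, $\mathcal K=\mathbb B(L)$ and $c_t(x)=-Gx(1)$. There are two constraints, $\theta_1=e_1/L$ and $\theta_2=-e_1$, and the second is observed without noise.

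**Theorem 1.** *Let $\kappa\in(0,1]$. Suppose an algorithm is $\delta$-safe for all bounded noises with $\mathrm E[|\omega_t(i)|\mid F_{t-1}]\le\kappa$. On the noiseless test problem, it has $R(T)\ge\kappa GLT/3$ with probability at least $1-2\delta$.*

**Remark.** Each such noise has a bounded moment of every order. Its $(1+\epsilon)$-th moment is also at most $2\kappa$ for small enough $\epsilon$. Hence, under a moment assumption alone, ignorance of either $c$ or $\epsilon$ forces linear regret.

### Our Algorithm Based on Mirrored Intervals

Algorithm 1 implements (2). We state it for $s_i=1$. If $s_i=-1$, it is applied to $-y(i)$ and the $i$-th output is negated. All procedures stop when round $T$ ends.

> **Algorithm 1: Mirror$(u,k,\alpha)$**
>
> **Input:** $u\in\mathbb B(1)$, an integer $k\ge100\ell$, and an accuracy $\alpha>0$.
>
> 1. Set $M=k\alpha/\ell$. Play $u$ for $k$ rounds and $-u$ for $k$ rounds.
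> 2. For each $i$ and each of the two blocks $\pm$, define
> $$W_i^\pm(\mu)=\prod_{t\in\text{block }\pm}\Big(1+\frac{\mathrm{clip}_M(y_t(i)-\mu)}{2M}\Big),\qquad \mu_i^\pm=\inf\{\mu:W_i^\pm(\mu)\le e^{2\ell}\}.$$
> 3. If $\rho(M)\le\alpha$ and $-\mu_i^--\mu_i^+\le20\alpha$ for all $i$, return $(\mu^+-\mu^-)/2$. Otherwise **fail**.

The output is the midpoint of the confidence interval $[\mu_i^+,-\mu_i^-]$ for $\theta_i^\top u$. Algorithm 2, **SO**-PGD with **M**irrored **I**ntervals (**SOMI**), doubles its sample size until these intervals are narrow enough.

> **Algorithm 2: SOMI**
>
> 1. Set $H=LT/\sqrt d$ and $k=\lceil100\ell\rceil$.
> 2. Call Mirror$(e_j,k,k/H)$ for each $j\in[d]$. If a call fails, double $k$ and repeat this step.
> 3. Let the outputs be the rows of $\bar\theta$, and form (7) with $\beta=10\sqrt d\,k/H$.
> 4. Run OGD on $\hat{\mathcal X}$ from the origin, with step size $L/(G\sqrt T)$.

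**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, SOMI plays only safe actions and*

$$R(T)\le28\,GLd\,\max\big\{\lceil100\ell\rceil,\ 2N(\Psi,LT/\sqrt d,\ell)\big\}+GL\sqrt T.$$

*This is $o(T)$ for uniformly integrable noise. Under Assumption 4 it is at most $CGL\big(d^{1-c_\epsilon/2}N_\epsilon(\ell)+d\ell+\sqrt T\big)$.*

**Remark.** SOMI thus attains the rate of Yang et al. (2025) without their noise parameters. The loss $c_t$ may be chosen after $x_t$ is seen.

Theorems 1 and 2 also give an exact criterion for $\delta<1/3$. Suppose the prior information consists of nonincreasing bounds $\rho_\pm(M)$ on the conditional tail means $\mathrm E[\pm\omega-M]_+$. Then $\delta$-safety is compatible with $o(T)$ regret on all uniformly integrable instances **if and only if at least one of $\rho_+$ and $\rho_-$ tends to zero**. Sufficiency follows from (3) and Theorem 2. Necessity is Theorem 1 with $\kappa$ below both limits.

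### Our Algorithm Based on Mirrored Chains

SOMI pays a power of $d$ because it measures every direction accurately. Algorithm 3, **SO**-PGD with **M**irrored **C**hains (**SOMC**), measures accurately only where its iterate moves. It has two components.

The first is a *chain* $0=z_0,z_1,\dots,z_{J+1}$ that ends at the OGD iterate. Link $j$ is $z_{j+1}-z_j$ and has length at most $2^{-j}L$, so later links are cheaper to measure. When a link grows too long, the points from that link onward are replaced by their mean. This lowers the OGD potential by enough to pay for a new measurement. The update resembles a nested Lookahead optimizer (Zhang et al. 2019). The iterate is made safe by rescaling, as in Mhammedi (2022).

The second is a family of *scouts*, which are played occasionally and rewarded for visiting poorly estimated directions. Their data guide the iterate but are never used to certify safety. For each $a\in\{\pm e_1,\dots,\pm e_d\}$, scout $v_a$ runs OGD on $\hat{\mathcal X}$ with losses

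$$f_{t,a}(x)=c_t(x)-B\,a^\top V^{-1}x. \tag{9}$$

Hedge maintains a distribution $p$ over the scouts, using the losses $f_{t,a}(v_a)$. At the $r$-th update since a restart, the OGD step size is $L/(G\sqrt r)$ and the Hedge learning rate is $\sqrt{\ell/r}/(GL)$. This use of $2d$ experts follows Cassel, Cohen, and Koren (2022) and Hutchinson, Chen, and Alizadeh (2025).

Set $J=\lceil\log_2(2d)\rceil$, $\tau=\lceil T/d^6\rceil$ and $n_0=\lceil400d^3(\ell+L\sqrt{\ell T})\rceil$. An epoch with budget $n$ uses

$$\alpha=\frac n{LT},\quad\beta=10d\alpha,\quad\xi=10(J+1)L\alpha,\quad\eta=\frac L{256Gn},\quad B=8d^{3/2}GL\beta.$$

We write Probe$(u,\lambda)$ for Mirror$(u,\lceil n\lambda^2\rceil,\alpha/\lambda)$.

> **Algorithm 3: SOMC**
>
> Start with $n=n_0$. Whenever a probe fails, double $n$ and start a new epoch at Step 1.
>
> 1. Obtain the rows of $\bar\theta$ from Probe$(e_j,d^{-1/2})$, $j\in[d]$, and form (7). Set all $z_j=0$, $q_0=\dots=q_{J-1}=0\in\mathbb R^m$, $V=I$ and $\hat\theta=\bar\theta$. Start the scouts and Hedge. Then repeat Steps 2–6.
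> 2. Compute $q=\sum_{j<J}q_j+\bar\theta^\top(z_{J+1}-z_J)$, $\Gamma=\max\{1,\max_iq(i)+\xi\}$ and $\tilde z=z_{J+1}/\Gamma$.
> 3. Play one *working round* $t$. With probability $1/(2d)$, draw $a_t\sim p$ and play $v_{a_t}$; this is a *scout round*. Otherwise play $\tilde z$.
> 4. Update all scouts and Hedge. Set $z_{J+1}\leftarrow\Pi_{\mathcal K}(z_{J+1}-\eta\nabla f_t(z_{J+1}))$, where $\nabla$ denotes a subgradient and
> $$f_t(z)=\nabla c_t(\tilde z)^\top z+GL\big[\max_i\hat\theta_i^\top z+\beta\|V^{-1}z\|-1\big]_+.$$
> 5. While some $j\in[J]$ has $\|z_{j+1}-z_j\|>2^{-j}L$, replace each of $z_j,\dots,z_{J+1}$ by their mean. If any such *merge* occurred, let $j$ be the last index used and $\lambda=2^{1-j}$. Set $q_j,\dots,q_{J-1}$ to zero, and set
> $$q_{j-1}=\lambda L\cdot\text{Probe}\big((z_j-z_{j-1})/(\lambda L),\lambda\big).$$
> 6. After every $\tau$-th scout round of the epoch, begin a new *phase*. Restart the scouts and Hedge, and set
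> $$V=I+\frac1{\tau L^2}\sum x_tx_t^\top,\qquad\hat\theta_i=V^{-1}\Big(\bar\theta_i+\frac{S_i}{\tau L^2}\Big).$$
> Here $S_i$ is $\sum x_ty_t(i)$ with the $\lceil3\ell\rceil$ terms of largest $|y_t(i)|$ omitted. Both sums run over the scout rounds of the epoch.

**Theorem 3.** *Under Assumptions 1–3, SOMC is $\delta$-safe. Suppose also that Assumption 4 holds and that $c_t$ is chosen without seeing the player's random draws in round $t$. Then, with probability at least $1-\delta$, all actions are safe and*

$$R(T)\le CGL\log(2d)\,N_\epsilon(\ell)+CGL^2d^7\big(1+c^{\frac1{1+\epsilon}}\big)\ell^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}.$$

**Remark.** Since $1/(1+\epsilon)<c_\epsilon$, the second term is of lower order in $T$. We have not optimized its power of $d$, and Theorem 2 gives the better bound for moderate $T$.

### Matching Lower Bounds

For a zero-mean law $P$, let $\psi_P(M)=\mathrm E_P\min\{\omega^2/M,|\omega|\}$.

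**Theorem 4.** *Let $\delta\le1/8$ and $\ell_0=\log(1/\delta)$. Consider the test problem with i.i.d. noise of law $P$ on the first constraint.*

*(a) Let $P$ be any nondegenerate zero-mean law on $[-\sigma/2,\infty)$, and suppose $N=N(\psi_P,LT,\ell_0)\le\min\{1,\sigma\}T$. Every algorithm that is $\delta$-safe for all noises bounded below by $-\sigma$ has $R(T)\ge GLN/5$ with probability at least $1/2$.*

*(b) Let $T/\ell_0$ exceed a constant depending on $\epsilon$, $c$ and $L$. There is a truncated non-negative $P$ with $\mathrm E_P|\omega|^{1+\epsilon}\le c$ for which the following holds. Every algorithm that is $\delta$-safe for all truncated non-negative noises has $R(T)\ge GLN_\epsilon(\ell_0)/10$ with probability at least $1/2$.*

**Remark.** Part (b) applies under Assumption 3 with $s_i=1$ and any $\rho$. If $\delta\le1/(dmT)$, then $\ell\le4\ell_0$. The leading term of Theorem 3 is then optimal in $T$, $\delta$, $c$, $G$ and $L$, up to the factor $C\log(2d)$.

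Part (a) shows that, in fixed dimension, SOMI is optimal up to logarithms at every such law. Indeed, (5) gives $N(\psi,H,\ell)\le\sqrt{\ell/\ell_0}\,N(\psi,H,\ell_0)$, and the function $\rho(M)=[\sigma-M]_+$ contributes only $\tilde O(\sqrt T)$. The rate is $T^{c_\epsilon}$ for centered Pareto noise of index $1+\epsilon<2$, and $T^{2/3}$ for every such law with finite variance. For bounded noise, knowing the whole range permits $\tilde O(\sqrt T)$ regret (Hutchinson, Chen, and Alizadeh 2025), so ignorance of the upper tail has a polynomial price.

## Analysis

We prove the four theorems in order.

### Proof of Theorem 1

In the test problem write $r=x(1)/L\in[-1,1]$. An action has regret $GL(1-r)\ge0$.

For $\Delta\in(0,1]$, define the *$\Delta$-alternative* by changing $\theta_1$ to $(1+\Delta)e_1/L$. Its safe actions are those with $-1/L\le r\le1/(1+\Delta)$. Each of them has regret at least $GL\Delta/(1+\Delta)$ in the test problem. We specify the noise of the alternative by writing $y(1)=r+U$, where $U$ has a law $Q_r$ with mean $\Delta r$. The noise is then $U-\Delta r$.

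Take $\Delta=\kappa/2$. Let $U=2T\Delta r$ with probability $1/(2T)$, and $U=0$ otherwise. This noise is bounded, and $\mathrm E|U-\Delta r|\le\kappa$.

With probability at least $1/2$, no spike occurs in $T$ rounds. Conditionally on this event, the interaction has the same law as in the noiseless test problem. So in that problem the algorithm leaves the alternative's safe set with probability at most $2\delta$. Otherwise, $R(T)\ge GLT\Delta/(1+\Delta)\ge\kappa GLT/3$. ∎

### Proof of Theorem 2

We begin with the guarantee for Algorithm 1.

**Lemma 1.** *Except with probability $4mTe^{-\ell}$, every completed call of Mirror has two properties.*

*(i) If it returns a vector, that vector is within $10\alpha$ of $\theta^\top u$ in every entry.*

*(ii) If $\Psi(k\alpha/\ell)\le\alpha$, it does not fail.*

*Proof.* Extend the game past round $T$ with zero noise, and condition on the history at the start of a call. Fix a constraint and a block. Let $\mu^*=\pm\theta_i^\top u$ be the mean of its observations, $W$ its product, and $\underline\mu$ its infimum in Step 2. The function $W$ is nonincreasing, with limits $(3/2)^k>e^{2\ell}$ and $2^{-k}$, so $\underline\mu$ is finite. Note that $\alpha/M=\ell/k$.

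Suppose $\rho(M)\le\alpha$. Each factor of $W(\mu^*)$ has conditional mean at most $1+\ell/(2k)$, so $\mathrm EW(\mu^*)\le e^{\ell/2}$. By Markov's inequality, except with probability $e^{-\ell}$,

$$\underline\mu\le\mu^*. \tag{10}$$

Now suppose $\psi(M)\le\alpha$. Let $h(v)=\min\{v^2,|v|\}$ and $\chi=\mathrm{clip}_1(v)$. Then

$$\frac1{1+\chi/2}\le1-\frac\chi2+\frac{\chi^2}2\le1-\frac v2+\frac{h(v)}2.$$

The second inequality is checked separately for $|v|\le1$, $v>1$ and $v<-1$. Since $\sqrt h$ is subadditive, $h(v+v')\le2h(v)+2h(v')$.

Apply these facts with $v=(\omega_t(i)+10\alpha)/M$. Each factor of $1/W(\mu^*-10\alpha)$ has conditional mean at most

$$1-\frac{5\ell}k+\frac{\psi(M)}M+\frac{100\ell^2}{k^2}\le1-\frac{3\ell}k.$$

By Markov's inequality, $W(\mu^*-10\alpha)>e^{2\ell}$ except with probability $e^{-\ell}$. In that case

$$\underline\mu\ge\mu^*-10\alpha. \tag{11}$$

For the two blocks, (10) gives $\theta_i^\top u\in[\mu_i^+,-\mu_i^-]$, which proves (i). Inequality (11) gives $-\mu_i^--\mu_i^+\le20\alpha$, which proves (ii). A union bound over at most $T$ calls completes the proof. ∎

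Work on the event of Lemma 1. Exploration is safe because it stays in $\mathbb B(1)$. By (i), $\|\bar\theta_i-\theta_i\|\le\beta$, so the remaining rounds are safe by (8).

The condition in (5) is monotone in $n$. By (ii), no stage with $k>N(\Psi,H,\ell)$ fails. Hence the last value of $k$ is at most $\max\{\lceil100\ell\rceil,2N(\Psi,H,\ell)\}$.

Exploration lasts at most $4dk$ rounds and costs at most $8GLdk$. If the game continues, OGD has regret at most $GL\sqrt T$ against $x^\circ$ (Zinkevich 2003). By (8), replacing $x^\circ$ with $x^*$ adds at most $2G\beta L^2T=20GLdk$. These three terms give the stated bound.

If $\Psi$ tends to zero, then for each fixed $\gamma>0$ the value $n=\gamma H$ satisfies (5) for large $T$. So the bound is $o(T)$. Under Assumption 4, $N(\Psi,H,\ell)\le d^{-c_\epsilon/2}N_\epsilon(\ell)$. ∎

### Proof of Theorem 3

**Safety.** Every probe has $1/(2d)\le\lambda\le1$, so $n\lambda^2\ge100\ell$. It lasts at most $4n\lambda^2$ rounds. Work on the event of Lemma 1. Then $\|\bar\theta_i-\theta_i\|\le\beta$, and the scouts are safe by (8).

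All chain points stay in $\mathcal K$, so link $0$ has length at most $L$. A merge at index $j$ makes links $j,\dots,J$ zero, changes link $j-1$, and leaves the earlier links unchanged. Successive merges in Step 5 therefore have decreasing indices. When the loop ends, each link $j$ has length at most $2^{-j}L$. In particular, the probed vector lies in $\mathbb B(1)$.

It follows inductively that each $q_j$ estimates $\theta^\top(z_{j+1}-z_j)$ within $10L\alpha$ in every entry. The error on the last link is at most $\beta2^{-J}L\le10L\alpha$. Thus, with $z=z_{J+1}$, we have $\|q-\theta^\top z\|_\infty\le\xi$, and

$$\max\{1,\max_i\theta_i^\top z\}\le\Gamma\le\max\{1,\max_i\theta_i^\top z\}+2\xi. \tag{12}$$

The first inequality shows that $\tilde z\in\mathcal X$.

**Size of the budget.** Assume now the remaining hypotheses, and define

$$\nu=L\big(1+c^{\frac1{1+\epsilon}}\big)(\ell/T)^{\frac\epsilon{1+\epsilon}}.$$

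The second term in the theorem is $CGLd^7\nu T$. Since $R(T)\le2GLT$ always, we may assume that $d^7\nu$ is below a small absolute constant. This implies $T\ge\ell$, $\nu\ge L\sqrt{\ell/T}$ and $T\ge d^6$.

Suppose $n\ge N_\epsilon(\ell)$. A probe has clipping level $M\ge\lambda n\alpha/\ell$, so

$$cM^{-\epsilon}\le\lambda^{-\epsilon}c(n\alpha/\ell)^{-\epsilon}\le\alpha/\lambda.$$

By Lemma 1(ii), it does not fail. Hence every budget satisfies

$$n\le\max\{n_0,2N_\epsilon(\ell)\}. \tag{13}$$

We have $n_0\le Cd^3\nu T$ and $N_\epsilon(\ell)\le\nu^{c_\epsilon}T\le\nu^{2/3}T$. So $n\le T/(80d^3)$, which gives $B\le G$ and $2\beta L\le1$.

**Accuracy of $\hat\theta$.** We use a martingale version of the usual trimmed-mean argument (cf. Lugosi and Mendelson 2021).

**Lemma 2.** *Except with probability $(m+2dmT^2)e^{-\ell}$, every execution of Step 6 satisfies $\|S_i-\sum x_tx_t^\top\theta_i\|_\infty\le7L\nu T$ for all $i$.*

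*Proof.* Put $M=(L+c^{1/(1+\epsilon)})(T/\ell)^{1/(1+\epsilon)}$. Then $\ell M\le\nu T$, and Minkowski's inequality gives

$$\mathrm E[|y_t(i)/M|^{1+\epsilon}\mid F_{t-1}]\le\ell/T. \tag{14}$$

Let $K_i$ count the rounds with $|y_t(i)|>M$. By (14), $\mathrm Ee^{K_i}\le e^{(e-1)\ell}$, so $K_i\le3\ell$ except with probability $e^{-\ell}$. All such rounds are then omitted from $S_i$. Thus each entry of $S_i$ differs from that of $\sum x_t\,\mathrm{clip}_M(y_t(i))$ by at most $\lceil3\ell\rceil LM\le4\ell LM$.

Fix a coordinate $j$. In scout rounds, let

$$Y_t=\frac{x_t(j)\,\mathrm{clip}_M(y_t(i))}{LM},\qquad\mu_t=\frac{x_t(j)\,\theta_i^\top x_t}{LM},$$

and let both be zero in other rounds. Then $|Y_t|\le1$. By (14), both $|\mathrm E[Y_t\mid F_{t-1}]-\mu_t|$ and $\mathrm E[Y_t^2\mid F_{t-1}]$ are at most $\ell/T$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$\mathrm E[e^{\pm(Y_t-\mu_t)}\mid F_{t-1}]\le e^{2\ell/T}.$$

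So on any fixed interval of rounds, $|\sum(Y_t-\mu_t)|\le3\ell$ except with probability $2e^{-\ell}$. Take a union bound over $i$, $j$ and all intervals. The total error is at most $7\ell LM$. ∎

Work also on this event. Write $w(x)=\|V^{-1}x\|$ for the current $V$, and let $\zeta=7d^7\nu\le1$. We have

$$\hat\theta_i-\theta_i=V^{-1}(\bar\theta_i-\theta_i)+\frac{V^{-1}(S_i-\sum x_tx_t^\top\theta_i)}{\tau L^2}.$$

Since $V\succeq I$, the last term has norm at most $\zeta/L$. Therefore

$$|(\hat\theta_i-\theta_i)^\top x|\le\beta w(x)+\zeta\quad\text{for all }x\in\mathcal K. \tag{15}$$

Also $\|\hat\theta_i\|\le3$, so $f_t$ is convex and $5GL$-Lipschitz.

**Regret of the chain.** Fix an epoch with budget $n$ and $T'$ working rounds. Sums over $t$ below run over these rounds.

Let $g=\nabla c_t(\tilde z)$ and $z=z_{J+1}$. Since $z-\tilde z=(\Gamma-1)\tilde z$, inequalities (12) and (15) give

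$$g^\top\tilde z\le g^\top z+GL(\Gamma-1)\le f_t(z)+GL(2\xi+\zeta).$$

Since $x^*$ is safe, (15) also gives $f_t(x^*)\le g^\top x^*+GL(2\beta w(x^*)+\zeta)$. By convexity,

$$c_t(\tilde z)-c_t(x^*)\le f_t(z)-f_t(x^*)+2GL\big(\xi+\zeta+\beta w(x^*)\big). \tag{16}$$

Consider the potential

$$\Phi=\frac1{2\eta}\sum_{j=1}^{J+1}\|z_j-x^*\|^2,$$

which starts at no more than $128(J+1)GLn$. By the standard projected-gradient inequality, $f_t(z)-f_t(x^*)$ is at most the decrease of $\Phi$ in Step 4 plus $25\eta G^2L^2/2$. These extra terms sum to at most $GLn$, because $n\ge L\sqrt T$.

A merge at index $j$, with mean $\bar z$, decreases $\Phi$ by

$$\frac1{2\eta}\sum_{i\ge j}\|z_i-\bar z\|^2\ge\frac{\|z_{j+1}-z_j\|^2}{4\eta}\ge64\,GLn\,4^{-j}. \tag{17}$$

Let $D$ be the total decrease due to merges. Summing (16), and using $\xi T=10(J+1)n$, we get

$$\sum_t\big(c_t(\tilde z)-c_t(x^*)\big)\le CJGLn+2GL\zeta T'+2GL\beta\sum_tw(x^*)-D. \tag{18}$$

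**Regret of the probes.** The probe after a merge at index $j$ lasts at most $16n4^{-j}$ rounds. Its regret is at most $32GLn4^{-j}$, which is half the lower bound in (17). This includes a probe that fails or is interrupted. Step 1 lasts at most $4n$ rounds. So the probes of the epoch have total regret at most

$$8GLn+D/2. \tag{19}$$

**Regret of the scouts.** The losses (9) are $2G$-Lipschitz and bounded in absolute value by $2GL$. After any number $r$ of updates, OGD with the stated step sizes has regret at most $CGL\sqrt r$ (Zinkevich 2003). Hedge over $2d\le e^\ell$ experts has regret at most $CGL\sqrt{\ell r}$ (Cesa-Bianchi and Lugosi 2006).

An epoch has at most $2d^6$ phases. By Cauchy–Schwarz, these regrets total at most $CGLd^3\sqrt{\ell T}\le CGLn$.

Within a phase $V$ is fixed, and some $a$ satisfies

$$a^\top V^{-1}x^\circ=\|V^{-1}x^\circ\|_\infty\ge\frac{w(x^*)}{2\sqrt d}.$$

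Compare with this scout and the point $x^\circ$. By (8), $c_t(x^\circ)-c_t(x^*)\le20dGLn/T$. Since $B/(4d^{3/2})=2GL\beta$,

$$\frac1{2d}\sum_t\Big(\sum_ap(a)f_{t,a}(v_a)-c_t(x^*)\Big)\le CGLn-2GL\beta\sum_tw(x^*). \tag{20}$$

Next we bound the rewards that the scouts collect. For one phase let $A=(\tau L^2)^{-1}\sum x_tx_t^\top$, summed over its scout rounds. Then $A\preceq I\preceq V$, and the Woodbury identity gives

$$V^{-1}-(V+A)^{-1}=V^{-1}A^{1/2}\big(I+A^{1/2}V^{-1}A^{1/2}\big)^{-1}A^{1/2}V^{-1}\succeq\tfrac12V^{-1}AV^{-1}.$$

Taking traces and telescoping over phases yields $\sum_{\rm scout}w(x_t)^2\le2d\tau L^2$. Since $\tau\le2T/d^6$,

$$B\sum_{\rm scout}a_t^\top V^{-1}x_t\le BL\sqrt{2d\tau T}\le160\,GLn. \tag{21}$$

**Combining the bounds.** Let $Z_t=f_{t,a_t}(x_t)$ in scout rounds, and $Z_t=c_t(\tilde z)$ in the other working rounds. Given the past and $c_t$, its mean is

$$\bar Z_t=\Big(1-\frac1{2d}\Big)c_t(\tilde z)+\frac1{2d}\sum_ap(a)f_{t,a}(v_a).$$

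For each epoch index, $B$ is deterministic and $|Z_t|\le(G+B)L$. By the Azuma–Hoeffding inequality, except with probability $Te^{-\ell}$, every epoch satisfies

$$\sum_t(Z_t-\bar Z_t)\le(G+B)L\sqrt{2\ell T}. \tag{22}$$

For the budgets in (13), the right side is at most $GLn$.

Multiply (18) by $1-1/(2d)\in[1/2,1]$ and add (20). The terms in $w(x^*)$ have a nonpositive total, so

$$\sum_t\big(\bar Z_t-c_t(x^*)\big)\le CJGLn+2GL\zeta T'-D/2.$$

Adding (19), (21) and (22) cancels $D$. The regret of the whole epoch is therefore at most $CJGLn+2GL\zeta T'$.

The budgets double, so (13) gives

$$R(T)\le CJGL\big(n_0+N_\epsilon(\ell)\big)+2GL\zeta T\le CGL\big(\log(2d)N_\epsilon(\ell)+d^7\nu T\big).$$

The total failure probability is at most $(4mT+m+2dmT^2+T)e^{-\ell}\le\delta$. ∎

### Proof of Theorem 4

We construct an alternative that can be detected only by playing on the wrong side of the baseline.

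Let $P$ be a nondegenerate zero-mean law with $N=N(\psi_P,LT,\ell_0)\le T$. The function $\psi_P$ is positive, continuous and nonincreasing. Hence $N>0$, and $M=N^2/(\ell_0LT)$ satisfies $\psi_P(M)=N/(LT)$.

Use the $\Delta$-alternative from the proof of Theorem 1, with $\Delta=N/(4T)$ and the following laws $Q_r$.

- **For $0\le r\le1$,** let $U=\Delta/\gamma$ with probability $\gamma r$, and draw $U$ from $P$ otherwise. The mean is $\Delta r$. For small enough $\gamma$,
$$\mathrm{KL}(P\|Q_r)\le-\log(1-\gamma)\le\frac{\ell_0}{16T}.$$

- **For $-1/L\le r<0$,** let $\chi=\mathrm{clip}_1(U/M)$ and set $dQ_r/dP=1+Z$, where $Z=\frac{Lr}4(\chi-\mathrm E_P\chi)$. Then $|Z|\le1/2$, and the mean of $Q_r$ is $Lr\psi_P(M)/4=\Delta r$. Since $-\log(1+Z)\le-Z+Z^2$,
$$\mathrm{KL}(P\|Q_r)\le\frac{\mathrm E_P\chi^2}{16}\le\frac{\psi_P(M)}{16M}=\frac{\ell_0}{16N}.$$

- **For $r<-1/L$,** let $U=\Delta r$.

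Suppose the algorithm is $\delta$-safe on this alternative. Stop the game, before the current observation, when the chosen action is unsafe for the alternative or is the $(\lfloor N\rfloor+1)$-th action with $r<0$. Let $E$ be the event that the game is stopped at an action that is unsafe for the alternative. Under the alternative, $E$ has probability at most $\delta$.

We now use a standard change of measure (cf. Kaufmann, Cappé, and Garivier 2016). By the chain rule, the divergence between the two laws of the stopped history is at most

$$T\cdot\frac{\ell_0}{16T}+N\cdot\frac{\ell_0}{16N}=\frac{\ell_0}8.$$

By data processing, the probability of $E$ in the test problem satisfies $\mathbb P(E)\ell_0-\log2\le\ell_0/8$. Thus $\mathbb P(E)\le1/8+1/3<1/2$.

Outside $E$ there are two cases. If more than $N$ actions have $r<0$, the regret exceeds $GLN$. Otherwise all actions are safe for the alternative, and the regret is at least $GLT\Delta/(1+\Delta)\ge GLN/5$. Therefore

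$$\mathbb P\big(R(T)\ge GLN/5\big)\ge1/2. \tag{23}$$

It remains to check that the alternative belongs to the class for which the algorithm is safe.

**(a)** The noise $U-\Delta r$ is at least $-\sigma/2-\Delta\ge-\sigma$. So (23) applies.

**(b)** Define

$$n=2^{-\frac1{1+2\epsilon}}N_\epsilon(\ell_0),\qquad M_1=\frac{n^2}{\ell_0LT},\qquad p_1=\frac c{2M_1^{1+\epsilon}},\qquad v=\frac{p_1M_1}{1-p_1}.$$

Let $P$ put mass $p_1$ at $M_1$ and the remaining mass at $-v$. As $T/\ell_0\to\infty$, we have $M_1\to\infty$ and $p_1,v\to0$. For large $T/\ell_0$, this is a zero-mean law with

$$\mathrm E_P|\omega|^{1+\epsilon}=c/2+p_1M_1v^\epsilon\le c.$$

Hence $N\le N_\epsilon(\ell_0)\le T$. Moreover, $\psi_P(M_1)\ge p_1M_1=n/(LT)$, so $N\ge n\ge N_\epsilon(\ell_0)/2$.

Take $\gamma$ small enough that $\Delta/\gamma\ge M_1$. Then $P$, and each nonzero noise law of the alternative, has exactly one negative atom. Its magnitude is at most $v+1$, while all other atoms are at least $M_1-1>v+1$. For such a zero-mean law, $\mathrm E[\omega\mathbf 1_{|\omega|>u}]$ is zero when $u$ is below the magnitude of the negative atom, and nonnegative otherwise. So these laws are truncated non-negative, and (23) gives the claim. ∎

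## Conclusion and Future Work

In SOCO with action-dependent noise, prior control of one tail is necessary, and control of either tail is sufficient. With nonnegative measurements or truncated non-negative noise, the rate $\tilde O(T^{c_\epsilon})$ is attainable without knowing $\epsilon$ or $c$. This rate is optimal, and its leading coefficient depends on the dimension only logarithmically.

Three questions remain. First, our lower bounds concern an unknown upper tail. When the upper tail is the controlled one, our upper bounds still hold, but we do not claim that they are optimal. Second, the best dependence on $d$ at moderate horizons is unknown. Third, identity (2) uses exact linearity and an exactly known baseline value, and it would be useful to know which weaker structures can replace them.
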